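# The Local Minimax Rate in the BTL Model When Edge Resistances Are Small

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hendrickx, Olshevsky and Saligrama (2020) showed that the local minimax squared sine error in the Bradley–Terry–Luce model is of the order of a normalized Laplacian trace, once the number $k$ of comparisons per edge passes an unspecified threshold. We determine the rate under explicit local hypotheses. With $m$ comparisons in total, it suffices that every edge have effective resistance at most $c/(\kappa^4\log^5m)$, where $\kappa$ bounds the weight ratio of adjacent items. It also suffices that every edge carry Fisher information at least $C\log^5m$. The first hypothesis allows $k=1$, and neither asks distant items to have comparable weights or small resistance.

Up to absolute constant factors in the error and in the number of comparisons, the rate at the weight vector $w$ is $E\sin^2(we^Z,we^{-Z})$, where $Z$ is the Gaussian free field of the Fisher information network. This reduces to the trace for large $k$, but on $n$ items it can be larger by a factor of order $n/\log^2n$. Under the first hypothesis with $c\varepsilon^3$ in place of $c$, our estimator also comes within a factor $1+\varepsilon$ of the Cramér–Rao bound for every difference of log-weights.

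## 1. Introduction

Suppose $n\ge2$ items have unknown positive weights $w_1,\dots,w_n$. Each edge $(i,j)$ of a connected graph $G$ is compared $k_{ij}\geq1$ times. In the Bradley–Terry–Luce (BTL) model the outcomes are independent, and $i$ beats $j$ with probability $w_i/(w_i+w_j)$. Only the direction of $w$ is identifiable, so an estimate $\hat W$ is judged by $\sin^2(\hat W,w)$.

Let $m=\sum k_{ij}\ge3$, and scale $w$ so that $\theta=\log w$ is orthogonal to $\mathbf 1$. Functions and products of vectors are taken entrywise. If comparison $\ell$ is between $i$ and $j$, put $M_\ell=e_i-e_j$ and $c_\ell=c_{ij}=w_iw_j/(w_i+w_j)^2$. The Laplacian of the design and the Fisher information matrix are
$$L=\sum_\ell M_\ell M_\ell^T,\qquad J=\sum_\ell c_\ell M_\ell M_\ell^T .$$
The largest effective resistances *across an edge* in these two networks are
$$\rho=\max_\ell M_\ell^TL^\dagger M_\ell,\qquad \rho_J=\max_\ell M_\ell^TJ^\dagger M_\ell .$$
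For arbitrary pairs we write $R_{ij}=(e_i-e_j)^TJ^\dagger(e_i-e_j)$.

### 1.1. Previous work

Negahban et al. (2017) and Shah et al. (2016) bounded the error on general graphs through spectral quantities. Hendrickx et al. (2019) showed that effective resistance controls it for large $k$, up to powers of $b=\max_{i,j}w_i/w_j$.

The result we improve is that of Hendrickx et al. (2020). For $k_{ij}=k$, they proved that weighted least squares has expected squared sine error $O(\mathcal T(w))$, where
$$\mathcal T(w)=\frac{\operatorname{Tr}\left[(\operatorname{diag}(w)^{-1}J\operatorname{diag}(w)^{-1})^\dagger\right]}{\|w\|_2^2}.$$
They also proved that every estimator has error $\Omega(\mathcal T(w))$ on average over a small random perturbation of $w$. Both statements need $k$ to exceed an unspecified function of the graph and the weights.

Later work has mostly concerned the maximum likelihood estimator (MLE) of $\theta$. Gao et al. (2023) found the sharp local minimax constant on Erdős–Rényi graphs. Chen (2023) bounded pairwise errors by resistances, with logarithmic factors and residual terms, under a compatibility condition on the graph. He needed only a bound on the weight ratio of adjacent items, and he gave divide-and-conquer methods that handle $k=1$ on grids with locality.

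Most recently, Han et al. (2026) obtained pairwise errors $O(\sqrt{R_{ij}\log n}+\log^2n/\lambda_2(L))$ for bounded $b$ and $\lambda_2(L)\gg\log^2n$. Yang and Ma (2026) obtained entrywise error $O(b\log^{3/2}n/\sqrt{\lambda_2(L)})$ when $\lambda_2(L)\gtrsim b^2\log n$. These two papers require a large spectral gap, which forces all pairwise resistances to be small.

### 1.2. Our results

Let $Z\sim N(0,J^\dagger)$. This is the Gaussian free field of the network $J$, and $\operatorname{var}(Z_i-Z_j)=R_{ij}$. Our rate is
$$\Phi_s(w)=E\sin^2\left(we^{\sqrt sZ},\,we^{-\sqrt sZ}\right),\qquad s\ge1. \tag{1}$$
Multiplying $s$ by a constant has the same effect as dividing every $k_{ij}$ by that constant.

We work under either of two conditions. Here $c_*$ is a small enough absolute constant and $C_*$ is a large enough one.

**Condition I.** The ratio of adjacent weights is at most $\kappa$, and $\rho\le c_*\varepsilon^3/(\kappa^4\log^5m)$, where $\varepsilon\in(0,1/2]$.

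**Condition II.** Every edge satisfies $k_{ij}c_{ij}\ge C_*\log^5m$.

Section 2 gives an estimator $\hat W=e^{\hat\Theta}$ for each condition. For the sine error one can simply take $\varepsilon=1/2$.

**Theorem 1.** *Under Condition I with $s_0=40$, or under Condition II with $s_0=1740$,*
$$E\sin^2(\hat W,w)\le5\,\Phi_{s_0}(w).$$

**Theorem 2.** *Let $s\ge1$ and suppose $\xi:=4\sqrt{s\rho_J\log m}\le1$. Let $H$ have the law of $\sqrt sZ$ conditioned on $\max_\ell|M_\ell^T\sqrt sZ|\le\xi$, and generate the comparisons from $w'=we^H$. Then all estimators $\hat w$ and $\hat\theta$, even those that know $w$, satisfy*

*(a) $E\sin^2(\hat w,w')\ge\Phi_s(w)/(30s)$;*

*(b) $E\big(y^T(\hat\theta-\log w')\big)^2\ge\dfrac{1-m^{-3}}{e^\xi+1/s}\,y^TJ^\dagger y$ for every $y\perp\mathbf 1$.*

Since $\rho_J\le4\kappa\rho$ and $\rho_J\le\max(k_{ij}c_{ij})^{-1}$, either condition allows $s=s_0$ in Theorem 2. The two theorems then match up to an absolute constant. As in Hendrickx et al. (2020), an upper bound at $w$ is paired with a lower bound averaged around $w$. Corollary 4(a) below gives both bounds for the same average.

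Theorem 1 is deduced from a statement about log-weights.

**Theorem 3.** *Under Condition I,*

*(a) $E\big(y^T(\hat\Theta-\theta)\big)^2\le(1+\varepsilon)\,y^TJ^\dagger y$ for every $y\perp\mathbf 1$;*

*(b) $EF(\hat\Theta-\theta)\le EF(\sqrt{10}\,Z)+m^{-10}$ for every convex $F:\mathbf 1^\perp\to\mathbb R$ that is 1-Lipschitz in the Euclidean norm.*

Under Condition I, the choice $s=1/\varepsilon$ gives $\xi\le\varepsilon$. Theorem 2(b) therefore shows that Theorem 3(a) is sharp up to a factor $1+O(\varepsilon)$.

**Corollary 4.**

*(a) Assume Condition I with $e\kappa$ in place of $\kappa$ in the bound on $\rho$, or Condition II with $eC_*$ in place of $C_*$. For the prior of Theorem 2 with $s=1$,*
$$\Phi_1(w)/30\le\inf_{\hat w}E\sin^2(\hat w,w')\le60\,\Phi_{11s_0}(w).$$
*The upper bound is attained without knowledge of $w$.*

*(b) Always $\Phi_1(w)\ge\min(1,\mathcal T(w))/18$. If $\max_{i,j}R_{ij}\le1/(2s)$, then $\Phi_s(w)\le8s\,\mathcal T(w)$.*

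*(c) If all weight ratios are at most a known $b$ and Condition I holds, then some estimator has expected squared sine error at most $6b^8\,\mathcal T(w)$.*

By part (b), our theorems recover the rate of Hendrickx et al. (2020), now with an explicit threshold on $k$. Two examples show what is new.

*One comparison per edge.* Place the items on a line and compare two items once if they are within distance $r<n$. Every edge lies in a clique of size $r+1$, so $\rho\le2/(r+1)$. For bounded $\kappa$, Condition I holds with $r$ of order $\log^5n$. Yet $\lambda_2(L)=O(r^3/n^2)$ and $R_{1n}=\Omega(n/r^3)$, and $b$ may be exponential in $n$. In the other direction $\rho\le2/\lambda_2(L)$ on every graph, so a spectral gap assumption implies Condition I up to powers of $\kappa$ and $\log m$.

*The trace is not always the rate.* On a path with $k_{ij}=k$, let $\theta$ fall by one for $r$ steps and then rise by one for $r-t$ steps, where $t=\lceil\log r\rceil$. Let $n$ be large and $C\log^5n\le k\le n/\log^2n$, with $C$ large enough that Condition I holds. We verify in Section 6 that $\mathcal T(w)=\Theta(1/k)$, whereas $\Phi_1(w)=\Theta(1)$.

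## 2. The algorithm

The difficulty is bias. A nonlinear estimator typically makes a small systematic error on each edge. Along a long chain of edges these errors add linearly, while the noise grows only like a square root.

We cancel the bias by symmetry. Let $X_\ell$ indicate a win by the first item of comparison $\ell$. Let $x_\ell=M_\ell^T\theta$ and $p_\ell=\sigma(x_\ell)$, where $\sigma$ is the logistic function, so that $c_\ell=\sigma'(x_\ell)$. The function $\Psi(X,z)=Xe^{-z/2}-(1-X)e^{z/2}$ satisfies
$$\Psi(X_\ell,z)=2\cosh(z/2)(X_\ell-p_\ell)-2\sqrt{c_\ell}\,\sinh\frac{z-x_\ell}2 . \tag{2}$$
Its mean is an odd function of the error $z-x_\ell$. We pass it through a random channel whose output law depends only on this mean, so that the whole law becomes odd in the error.

Set $T=\lceil1250\,\kappa\log m\rceil$ and $\alpha=\varepsilon/(20T)$, and write $z_\ell(u)=M_\ell^Tu$.

1. **Split.** Independently place each comparison in one of the batches $S_{r,t}$ ($r=1,2$ and $t=1,\dots,T$), with probability $\alpha$ each. Otherwise place it in $S_0$.

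2. **Build two pilots.** For $r=1,2$, start at $U=0$ and do the following for $t=1,\dots,T$. For each $\ell\in S_{r,t}$, let $\bar z_\ell$ be $z_\ell(U)$ clipped to $[-1-\log\kappa,\,1+\log\kappa]$. Draw a random sign with mean $\Psi(X_\ell,\bar z_\ell)/(4\sqrt\kappa)\in[-\frac12,\frac12]$. Multiply it by an independent standard exponential variable to get $Y_\ell$. Then update
$$U\leftarrow U+\alpha^{-1}L^\dagger\sum_{\ell\in S_{r,t}}\Big(Y_\ell-\frac{z_\ell(U)-\bar z_\ell}{2}\Big)M_\ell .$$
Call the final vector $U^{(r)}$.

3. **Correct.** With $\hat c_\ell=\sigma'(z_\ell(U^{(1)}))$ and $\hat J=\sum_{\ell\in S_0}\hat c_\ell M_\ell M_\ell^T$, set
$$\hat\Theta=U^{(2)}+\hat J^\dagger\sum_{\ell\in S_0}\sqrt{\hat c_\ell}\;\Psi\big(X_\ell,z_\ell(U^{(2)})\big)M_\ell .$$

4. **Output.** If $\|\hat\Theta\|_2>m^4$, reset $\hat\Theta=0$. Return $\hat W=e^{\hat\Theta}$.

The method solves $2T+1$ Laplacian systems. If $\kappa$ is unknown, one may use the largest value that Condition I permits, which depends only on the design and on $\varepsilon$.

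Under Condition II we first balance the edges. On edge $(i,j)$, use $\lfloor k_{ij}/2\rfloor$ comparisons to compute $o_{ij}=\log(\text{wins of }i/\text{wins of }j)$, with $o_{ij}=0$ if either count vanishes. Among the other comparisons, keep a win of $i$ with probability $\min(1,e^{-o_{ij}})$ and a win of $j$ with probability $\min(1,e^{o_{ij}})$. Run Steps 1–4 on the kept comparisons, using their Laplacian, the original $m$, the values $\kappa=e$ and $\varepsilon=1/2$, and $z_\ell(u)=M_\ell^Tu-o_\ell$.

Several ingredients are known. The function $\Psi$ is proportional to the derivative of the exponential loss of boosting (Friedman et al., 2000). Step 3 is a one-step estimator in the sense of Le Cam, with estimated weights as in Hendrickx et al. (2020). Chen (2023) used Laplacian-preconditioned gradient steps for this model. That random batches preserve a network with small edge resistances goes back to Spielman and Srivastava (2011). We have not seen the symmetrization in Step 2 elsewhere.

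## 3. Conclusions and limitations

Under a condition on edges alone, the local minimax sine error is given by Eq. (1), and the Laplacian trace is its large-sample form.

The quantities $\Phi_s$ for different constants $s$ need not be comparable, so the rate is determined only up to a constant factor in the number of comparisons as well as in the error. The upper bounds concern our randomized estimator, not the MLE or weighted least squares. The perturbation in Theorem 2 is small on every edge, but it need not respect a global bound on weight ratios. Finally, we do not claim that the powers of $\kappa$ and $\log m$ are optimal.

## 4. Proof of Theorems 1 and 3

We first show that each pilot error is very close to an odd Lipschitz function of a Gaussian vector. The final error then has three sources:

- the noise of the comparisons in $S_0$;
- the part of the second pilot's error that survives the correction;
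- the gap between that pilot and its symmetric version, together with some rare events.

Bounding these gives Theorem 3, from which we pass to the sine.

### 4.1. Notation

To cover Condition II, we prove Theorem 3 in a slightly wider setting. The log-odds of comparison $\ell$ are $x_\ell=M_\ell^T\theta-o_\ell$, with known offsets $|o_\ell|\le m$, and $z_\ell(u)=M_\ell^Tu-o_\ell$. We assume $|x_\ell|\le\log\kappa$, put $c_\ell=\sigma'(x_\ell)$, and keep the bound on $\rho$ from Condition I. The number $m\ge3$ may be any upper bound on the number of comparisons. Constants in $O(\cdot)$ are absolute.

We have $1/(4\kappa)\le c_\ell\le1/4$, and $\log\sigma'$ is 1-Lipschitz. Let $\Lambda=\log m$. Since $\sum_\ell M_\ell^TL^\dagger M_\ell=n-1$, Condition I gives
$$m\ge(n-1)\kappa^4\Lambda^5/(c_*\varepsilon^3).$$
So $m$ is as large as we need, and $n,\kappa,T,1/\varepsilon\le m$.

Write $\|y\|_L^2=y^TLy$, and similarly for other Laplacians. Summing along paths gives $\|y\|_2\le n\|y\|_L$ on $\mathbf 1^\perp$. Hence, for $y\perp\mathbf 1$,
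$$m^{-1}\|y\|_J\le\|y\|_2\le m^2\|y\|_J,\qquad\|\theta\|_L\le m^2,\qquad\|\theta\|_2\le m^3. \tag{3}$$

Define
$$\eta=\frac1{24\kappa},\qquad\lambda=10\sqrt\Lambda,\qquad K=(1+\lambda)\sqrt{\frac3{2\alpha\eta}},\qquad\tau=\lambda K\sqrt\rho .$$
Then $K^2=O(\kappa^2\Lambda^2/\varepsilon)$ and $\tau^2=O(\rho\kappa^2\Lambda^3/\varepsilon)$. For small $c_*$ this gives
$$m^{-1/2}\le\tau\le\varepsilon/100,\qquad\tau K\le\sqrt\varepsilon/8. \tag{4}$$

We will use the following published results.

**Proposition 5.** *Let $\Gamma,\Gamma'$ be independent standard Gaussian vectors.*

*(i) (Tropp, 2012.) Let $N$ be the Laplacian of a connected weighted graph. Let $a_\ell\ge0$ be independent, with $E\sum a_\ell M_\ell M_\ell^T=\mu N$ and $a_\ell M_\ell^TN^\dagger M_\ell\le r$. Then $\frac\mu2N\preceq\sum a_\ell M_\ell M_\ell^T\preceq\frac{3\mu}2N$, except with probability at most $2ne^{-\mu/(10r)}$.*

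*(ii) (Gaussian concentration and Poincaré inequalities.) If $f$ is real-valued and $a$-Lipschitz, then $P(|f(\Gamma)-Ef(\Gamma)|>t)\le2e^{-t^2/(2a^2)}$ and $\operatorname{var}f(\Gamma)\le a^2$.*

*(iii) (Maurey and Pisier; see Pisier, 1986.) If $f$ is vector-valued and Lipschitz, with Jacobian $f'$, and $F$ is convex, then $EF(f(\Gamma)-Ef(\Gamma))\le EF(\frac\pi2f'(\Gamma)\Gamma')$.*

*(iv) (Borell, 1974.) If a centered Gaussian vector lies outside a symmetric convex set $\Omega$ with probability $q<1/2$, then for $r\ge1$ it lies outside $r\Omega$ with probability at most $q\,(q/(1-q))^{(r-1)/2}$.*

*(v) (Jensen's inequality; Anderson, 1955.) Increasing the covariance of a centered Gaussian vector in the semidefinite order cannot decrease the mean of a convex function, or the probability of lying outside a symmetric convex set.*

*(vi) (Brascamp and Lieb, 1976.) Under $N(0,\Sigma)$ conditioned on a convex set, every smooth $f$ satisfies $\operatorname{var}f\le E[\nabla f^T\Sigma\nabla f]$.*

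Call the split *good* if
$$\frac\alpha2L\preceq\sum_{\ell\in S_{r,t}}M_\ell M_\ell^T\preceq\frac{3\alpha}2L\ \text{ for all }r,t,\qquad\sum_{\ell\notin S_0}c_\ell M_\ell M_\ell^T\preceq\frac\varepsilon5J. \tag{5}$$
Apply Proposition 5(i) with $(N,\mu,r)=(L,\alpha,\rho)$ and with $(J,\varepsilon/10,\kappa\rho)$. In both cases $\mu/r\ge1000\Lambda$, so the split is good with probability at least $1-m^{-90}$.

### 4.2. Symmetry of the pilots

**Lemma 6.** *Fix a good split and let $D=U^{(r)}-\theta$. One can realize $D$ as a function of a standard Gaussian vector $\Gamma$ so that the following holds. There is an odd map $\tilde D$ into $\mathbf 1^\perp$, which is $K$-Lipschitz from the Euclidean norm to $\|\cdot\|_L$, such that with probability at least $1-m^{-47}$,*
$$\|D-\tilde D(\Gamma)\|_L\le m^{-50}\qquad\text{and}\qquad\max_\ell|M_\ell^TD|\le2\tau. \tag{6}$$

The proof compares the iteration with an exactly symmetric one started at the truth. Symmetry and concentration keep the second iteration accurate on every edge, and contraction brings the first one to it.

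*Proof.* **Part 1: a Gaussian representation.** Let $\delta=z_\ell(U)-x_\ell$ and $\bar\delta=\bar z_\ell-x_\ell$. Then $\bar\delta$ is $\delta$ clipped to a fixed interval containing $[-1,1]$. Given the earlier rounds, the $Y_\ell$ of the current batch are independent. By Eq. (2), $Y_\ell$ has density $\frac12(1+\mu\operatorname{sign}y)e^{-|y|}$ with $\mu=\mu_\ell(\bar\delta)$, where
$$\mu_\ell(\delta)=-\tfrac12\sqrt{c_\ell/\kappa}\,\sinh(\delta/2).$$
On the clipping interval $|\mu_\ell|\le1/2$. There, with $z=x_\ell+\delta$,
$$\frac1{8\kappa}\le\frac14\sqrt{\frac{c_\ell}\kappa}\cosh\frac\delta2=-\mu_\ell'(\delta)=\frac{p_\ell e^{-z/2}+(1-p_\ell)e^{z/2}}{8\sqrt\kappa}\le\frac14. \tag{7}$$

Let $u$ be the standard normal distribution function evaluated at $\gamma$. The $u$-quantile of the density above is
$$Q(\mu,\gamma)=\begin{cases}\log\dfrac{2u}{1-\mu},&u\le\dfrac{1-\mu}2,\\[2mm]\log\dfrac{1+\mu}{2(1-u)},&u\ge\dfrac{1-\mu}2.\end{cases}$$
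This function is continuous, and $Q(-\mu,-\gamma)=-Q(\mu,\gamma)$. Its derivative in $\mu$ is $1/(1\mp\mu)\in[2/3,2]$. Its derivative in $\gamma$ is positive and at most the normal density divided by $\min(u,1-u)$. By the standard Mills ratio bound, this is at most $1+|\gamma|$.

We may therefore take $Y_\ell=Q(\mu_\ell(\bar\delta),\Gamma_\ell)$ with independent standard normal $\Gamma_\ell$. The errors of the iterates then satisfy $D_0=-\theta$ and
$$D_t=D_{t-1}-\alpha^{-1}L^\dagger\sum_{\ell\in S_{r,t}}f_\ell(M_\ell^TD_{t-1},\Gamma_\ell)M_\ell, \tag{8}$$
where
$$f_\ell(\delta,\gamma)=-Q(\mu_\ell(\bar\delta),\gamma)+(\delta-\bar\delta)/2 .$$

Define $\tilde f_\ell$ by the same formula, but with $\bar\delta$ equal to $\delta$ clipped to $[-1,1]$ and with $\gamma$ clipped to $[-\lambda,\lambda]$. Then $\tilde f_\ell$ is odd in $(\delta,\gamma)$ and $(1+\lambda)$-Lipschitz in $\gamma$. It agrees with $f_\ell$ on $[-1,1]\times[-\lambda,\lambda]$.

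Let $\tilde D_t$ follow Eq. (8) with $\tilde f_\ell$ in place of $f_\ell$, starting from $\tilde D_0=0$. By induction, $\tilde D_t$ is an odd function of $\Gamma$. We set $\tilde D=\tilde D_T$.

**Part 2: contraction.** By Eq. (7), all difference quotients of $f_\ell$ and $\tilde f_\ell$ in $\delta$ lie in $[1/(12\kappa),1/2]$. Apply one step of either recursion to two points, with the same $\Gamma$. Their difference is multiplied by $I-\alpha^{-1}L^\dagger N$, where $N$ is the Laplacian of the batch weighted by these quotients. By Eq. (5),
$$\eta L\preceq\alpha^{-1}N\preceq\tfrac34L .$$
The matrix $L^\dagger N$ is self-adjoint on $\mathbf 1^\perp$ for the $L$ inner product. So each step contracts $\|\cdot\|_L$ by the factor $1-\eta$.

**Part 3: dependence on the noise.** By Cauchy–Schwarz and Eq. (5), every vector $a$ satisfies
$$\Big\|L^\dagger\sum_{\ell\in S_{r,t}}a_\ell M_\ell\Big\|_L\le\sqrt{3\alpha/2}\,\|a\|_2 .$$
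Let $\gamma^{(j)}$ denote the coordinates of $\gamma$ in batch $j$. Combining the last bound with Part 2 gives
$$\|\tilde D_t(\gamma)-\tilde D_t(\gamma')\|_L\le(1+\lambda)\sqrt{\frac3{2\alpha}}\sum_{j\le t}(1-\eta)^{t-j}\|\gamma^{(j)}-\gamma'^{(j)}\|_2\le K\|\gamma-\gamma'\|_2 .$$
The last step uses Cauchy–Schwarz and $\sum_{j\ge0}(1-\eta)^{2j}\le1/\eta$.

**Part 4: the two iterations meet.** The variable $M_\ell^T\tilde D_t$ is an odd function of $\Gamma$, so it has mean zero. It is also $K\sqrt\rho$-Lipschitz. By Proposition 5(ii),
$$P(|M_\ell^T\tilde D_t|>\tau)\le2e^{-\lambda^2/2}=2m^{-50}.$$
The same bound holds for $P(|\Gamma_\ell|>\lambda)$. With probability at least $1-4m^{-48}$, none of these events occurs for any $\ell$ or $t$.

In that case $\tilde D_t$ also satisfies Eq. (8) with the original $f_\ell$. Part 2 and Eq. (3) give
$$\|D_T-\tilde D_T\|_L\le e^{-\eta T}m^2\le m^{-50}.$$
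Finally, $|M_\ell^TD_T|\le\tau+m^{-50}\le2\tau$. □

### 4.3. Decomposing the error

Given the split, the two pilots and the outcomes in $S_0$ are independent. From now on $D$, $\tilde D$ and $\Gamma$ refer to the second pilot.

Let $\mathcal E_1$ be the event that the split is good and $\max_\ell|M_\ell^T(U^{(1)}-\theta)|\le2\tau$. Let $\mathcal E_2$ be the event (6) for the second pilot. Then $P(\mathcal E_1\cap\mathcal E_2)\ge1-m^{-40}$.

On $\mathcal E_1$ we have $e^{-2\tau}\le\hat c_\ell/c_\ell\le e^{2\tau}$, and therefore
$$e^{-2\tau}(1-\varepsilon/5)J\preceq\hat J\preceq e^{2\tau}J. \tag{9}$$
If $J\preceq\beta\hat J$, then $\hat J^\dagger J\hat J^\dagger\preceq\beta\hat J^\dagger\preceq\beta^2J^\dagger$. Together with Eq. (4), this yields
$$e^{4\tau}\hat J^\dagger J\hat J^\dagger\preceq\frac{e^{8\tau}}{(1-\varepsilon/5)^2}J^\dagger\preceq\Big(1+\frac{2\varepsilon}3\Big)J^\dagger. \tag{10}$$

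Write $[\delta]$ for $\delta$ clipped to $[-2\tau,2\tau]$. On $\mathcal E_1$, define
$$g_\ell=2\sqrt{\hat c_\ell}\cosh\frac{x_\ell+[M_\ell^TD]}2,\qquad\chi_\ell(\delta)=[\delta]-2\sqrt{c_\ell/\hat c_\ell}\,\sinh\frac{[\delta]}2,$$
$$\mathcal R(d)=\hat J^\dagger\sum_{\ell\in S_0}\hat c_\ell\,\chi_\ell(M_\ell^Td)M_\ell .$$
The three parts of the error are
$$A=\hat J^\dagger\sum_{\ell\in S_0}g_\ell(X_\ell-p_\ell)M_\ell,\qquad B=\mathcal R(\tilde D(\Gamma)),\qquad C=\hat\Theta-\theta-A-B.$$
Outside $\mathcal E_1$ we set $A=B=0$.

**Lemma 7.** *On $\mathcal E_1\cap\mathcal E_2$, Step 3 produces $\theta+A+\mathcal R(D)$.*

*Proof.* Here $[M_\ell^TD]=M_\ell^TD$ for every $\ell$. Insert Eq. (2) into Step 3, and use $D=\hat J^\dagger\sum_{\ell\in S_0}\hat c_\ell(M_\ell^TD)M_\ell$. □

In the next two subsections, $F$ is any convex 1-Lipschitz function on $\mathbf 1^\perp$.

### 4.4. Part A of the error

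**Lemma 8.** *Condition on the split, the first pilot and $\Gamma$, and suppose $\mathcal E_1$ holds. Then $\|A\|_J\le m$, $EA=0$, and*
$$E[AA^T]\preceq(1+2\varepsilon/3)J^\dagger,\qquad EF(A)\le EF(3Z)+m^{-40}.$$

*Proof.* We have $g_\ell^2=\hat c_\ell/\sigma'(x_\ell+[M_\ell^TD])\le e^{4\tau}$. Put $v_\ell=g_\ell\hat J^\dagger M_\ell$, so that $A=\sum_{\ell\in S_0}(X_\ell-p_\ell)v_\ell$. By Eq. (10), $\|v_\ell\|_J^2\le\frac43\rho_J\le1$, which gives $\|A\|_J\le m$. The $X_\ell-p_\ell$ are independent and centered, with variances $c_\ell$. So Eq. (10) also gives the covariance bound.

For the last claim, let $X'$ be an independent copy of $X$. In law, $X_\ell-X_\ell'=\zeta_\ell I_\ell$, where the $\zeta_\ell$ are fair signs, the $I_\ell$ are Bernoulli$(2c_\ell)$, and all are independent. Let $N_\ell$ be independent standard normals, so that $E|N_\ell|=\sqrt{2/\pi}$. Two applications of Jensen's inequality give
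$$EF(A)\le EF\Big(\sum\zeta_\ell I_\ell v_\ell\Big),\qquad E\Big[F\Big(\sum\zeta_\ell I_\ell v_\ell\Big)\Big|I\Big]\le E\Big[F\Big(\sqrt{\tfrac\pi2}\sum N_\ell I_\ell v_\ell\Big)\Big|I\Big].$$

Extend the family $I_\ell$ to all comparisons and apply Proposition 5(i) with $(N,\mu,r)=(J,2,4\kappa\rho)$. It shows that $\sum I_\ell M_\ell M_\ell^T\preceq3J$, except with probability at most $m^{-90}$.

When this bound holds, Eq. (10) shows that the Gaussian sum above has covariance at most $\frac\pi2\cdot3\cdot\frac43J^\dagger\preceq9J^\dagger$. The conditional mean of $F$ is then at most $EF(3Z)$, by Proposition 5(v). When it fails, we use
$$F\Big(\sum\zeta_\ell I_\ell v_\ell\Big)\le F(0)+m^3\le EF(3Z)+m^3.$$
Averaging over $I$ completes the proof. □

### 4.5. Part B of the error

This is the term in which bias would ordinarily accumulate.

**Lemma 9.** *Condition on the split and the first pilot, and suppose $\mathcal E_1$ holds. For all $d,d'\perp\mathbf 1$,*
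$$\|\mathcal R(d)\|_J\le m,\qquad\|\mathcal R(d)-\mathcal R(d')\|_J\le4\tau\|d-d'\|_L .$$
*Moreover, $EB=0$, $E[BB^T]\preceq(\varepsilon/4)J^\dagger$, and $EF(B)\le EF(Z)$.*

*Proof.* On $(-2\tau,2\tau)$,
$$|\chi_\ell'(\delta)|=\big|1-\sqrt{c_\ell/\hat c_\ell}\,\cosh(\delta/2)\big|\le e^\tau\cosh\tau-1\le2\tau .$$
So $\chi_\ell$ is odd, $2\tau$-Lipschitz, and bounded by $4\tau^2$. By Cauchy–Schwarz, every vector $a$ satisfies
$$\Big\|\hat J^\dagger\sum_{\ell\in S_0}\hat c_\ell a_\ell M_\ell\Big\|_{\hat J}^2\le\sum_{\ell\in S_0}\hat c_\ell a_\ell^2 .$$
Hence $\|\mathcal R(d)\|_{\hat J}\le2\tau^2\sqrt m$, and $\mathcal R$ is $2\tau$-Lipschitz in $\|\cdot\|_{\hat J}$. Eq. (9) gives $\frac12\|\cdot\|_J\le\|\cdot\|_{\hat J}\le\|\cdot\|_L$, and the two deterministic bounds follow.

By Lemma 6, $B$ is an odd function of $\Gamma$, so $EB=0$. It is Lipschitz into $\|\cdot\|_J$ with constant $4\tau K\le\sqrt\varepsilon/2$. Applying Proposition 5(ii) to $y^TB$ gives the covariance bound.

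The Jacobian $B'$ of $B$ satisfies $B'B'^T\preceq(\varepsilon/4)J^\dagger$ almost everywhere. Since $(\pi/2)^2\varepsilon/4\le1$, parts (iii) and (v) of Proposition 5 give $EF(B)\le EF(Z)$. □

### 4.6. Part C of the error

**Lemma 10.** $E\|C\|_J^2\le m^{-28}$.

*Proof.* On $\mathcal E_1\cap\mathcal E_2$, Lemmas 7–9 and Eq. (3) show that Step 3 produces a vector of norm at most $3m^3$. Step 4 leaves it unchanged. Hence $C=\mathcal R(D)-\mathcal R(\tilde D)$ and $\|C\|_J\le m^{-50}$.

The complementary event has probability at most $m^{-40}$. On it, $\|C\|_J\le m(m^4+m^3)+2m\le3m^5$. □

### 4.7. Recombining the three parts

*Proof of Theorem 3.* Given $B$, the vector $A$ has mean zero. Lemmas 8 and 9 therefore give
$$E\big(y^T(A+B)\big)^2\le(1+11\varepsilon/12)\,y^TJ^\dagger y .$$
Lemma 10 gives $E(y^TC)^2\le m^{-28}y^TJ^\dagger y$. Part (a) follows from Minkowski's inequality and $\varepsilon\ge1/m$.

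For part (b), let $Z$ and $Z'$ be independent free fields, independent of everything else. Condition on the split and the first pilot. On $\mathcal E_1$, apply Lemma 8 to $F(\cdot+B)$ and then Lemma 9 to $F(3Z+\cdot)$. This gives
$$EF(A+B)\le EF(3Z+Z')+m^{-40}=EF(\sqrt{10}Z)+m^{-40}.$$
Outside $\mathcal E_1$, the same bound holds because $F(0)\le EF(\sqrt{10}Z)$. Finally, $E\|C\|_2\le m^{-12}$ by Eq. (3) and Lemma 10. □

The sine is not a convex loss, so one more step is needed. Let $\omega_i=w_i^2/\|w\|_2^2$, and define
$$\varphi(h)=\sum_{i,j}\omega_i\omega_j\big(\cosh(2h_i-2h_j)-1\big),\qquad\psi(h)=\frac{\varphi(h)}{1+\varphi(h)} .$$

**Lemma 11.**

*(i) $\sin^2(w,we^h)\le\sin^2(we^h,we^{-h})=\psi(h)$. In particular, $\Phi_s(w)=E\psi(\sqrt sZ)$ is nondecreasing in $s$.*

*(ii) For $0<t<1$, the set $\Omega_t=\{h\perp\mathbf 1:\psi(h)\le t\}$ is closed, symmetric and convex. It contains the Euclidean ball of radius $\sqrt t/4$ in $\mathbf 1^\perp$.*

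*(iii) If $\rho_J\le1$, then $\Phi_1(w)\ge m^{-5}/4$.*

*Proof.* (i) Write $\langle\cdot\rangle$ for the $\omega$-weighted average. Then
$$\cos^2(we^h,we^{-h})=\frac1{\langle e^{2h}\rangle\langle e^{-2h}\rangle}=\frac1{1+\varphi(h)},\qquad\cos^2(w,we^h)=\frac{\langle e^h\rangle^2}{\langle e^{2h}\rangle}.$$
Jensen's inequality gives $\langle e^h\rangle^2\ge1/\langle e^{-2h}\rangle$.

(ii) The function $\varphi$ is even and convex. For the ball, use $|h_i-h_j|\le\sqrt2\|h\|_2$ and $\cosh y-1\le y^2$ for $|y|\le1$.

(iii) Let $i$ be a heaviest item. Every $R_{ij}$ with $j\neq i$ is at least the reciprocal of the total conductance at $i$. This gives $R_{ij}\ge4/m$. Since $\rho_J\le1$, it also shows that the total conductance at $i$ is at least one. So some neighbor $j$ has $w_j/w_i\ge c_{ij}\ge1/m$.

With probability at least $1/2$ we have $(Z_i-Z_j)^2\ge1/m$. In that case, using $n\le2m$,
$$\varphi(Z)\ge4\omega_i\omega_j(Z_i-Z_j)^2\ge\frac4{n^2m^3}\ge m^{-5},$$
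and so $\psi(Z)\ge m^{-5}/2$. □

**Lemma 12.** *Suppose a random vector $V\perp\mathbf 1$ satisfies $EF(V)\le EF(aZ)+m^{-10}$ for all convex 1-Lipschitz $F$, where $a\ge1$. Then $E\psi(V)\le4\Phi_{4a^2}(w)+16m^{-10}$.*

*Proof.* Let $|\cdot|_t$ be the gauge of $\Omega_t$, and let $q_t=P(\psi(2aZ)>t)$. The function $(2|h|_t-1)_+$ is convex and $8/\sqrt t$-Lipschitz, and it exceeds one outside $\Omega_t$. Hence
$$P(\psi(V)>t)\le E\big(|2aZ|_t-1\big)_++8t^{-1/2}m^{-10}.$$
If $q_t\le1/4$, Proposition 5(iv) bounds the expectation by $\int_1^\infty q_t3^{-(r-1)/2}\,dr\le2q_t$. If $q_t>1/4$, the left side is trivially at most $4q_t$. In both cases
$$P(\psi(V)>t)\le4q_t+8t^{-1/2}m^{-10}.$$
Now integrate over $t\in(0,1)$. □

*Proof of Theorem 1.* Under Condition I, apply Lemma 12 to $V=\hat\Theta-\theta$ with $a^2=10$. By parts (i) and (iii) of Lemma 11,
$$E\sin^2(\hat W,w)\le4\Phi_{40}(w)+16m^{-10}\le5\Phi_{40}(w).$$

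Now assume Condition II. Each win count used in $o_{ij}$ has mean at least $k_{ij}c_{ij}/3$. Each remaining comparison is kept with probability at least $c_{ij}$, because one of its two outcomes is always kept. By the scalar Chernoff bound, with probability at least $1-m^{-20}$ every edge satisfies $|o_{ij}-(\theta_i-\theta_j)|\le1$ and keeps at least $k_{ij}c_{ij}/4$ comparisons.

Condition on the offsets and on the set of kept comparisons, and suppose this event holds. The kept outcomes are independent, with log-odds $M_\ell^T\theta-o_\ell\in[-1,1]$. Their design is connected and has edge resistances at most $4/(C_*\log^5m)$. So the setting of Section 4.1 applies, with $\kappa=e$ and $\varepsilon=1/2$.

The Fisher information of the kept comparisons is at least $J/(16e)$, where $J$ refers to the original data. By Theorem 3(b) and Proposition 5(v), Lemma 12 applies conditionally with $a^2=160e$. Since $640e<1740$,
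$$E\sin^2(\hat W,w)\le4\Phi_{1740}(w)+16m^{-10}+m^{-20}\le5\Phi_{1740}(w).\qquad\square$$

## 5. Proof of Theorem 2

The perturbation $H$ is small across edges but may be large between distant items, so the sine cannot be linearized. We show instead that the data leave a fixed fraction of the variance of *every* function of $H$ unexplained. Precisely, for every square-integrable real function $F$ and every estimator $\hat F$,
$$E\big(\hat F-F(H)\big)^2\ge\frac{\operatorname{var}F(H)}{1+se^\xi}. \tag{11}$$
We prove Eq. (11) in Section 5.1, and first deduce the theorem from it.

Since $\rho_J\ge4/m$, the hypothesis $\xi\le1$ implies $m\ge64$ and $\rho_J\le1$. By a union bound, the conditioning event in the definition of $H$ fails with probability at most $2m^{-7}$. Lemma 11 then gives
$$E\psi(H)\ge\Phi_s(w)-2m^{-7}\ge\Phi_s(w)/2. \tag{12}$$

Let $P(u)=uu^T/\|u\|_2^2$, so that $\|P(u)-P(u')\|_F^2=2\sin^2(u,u')$. Let $v=E\|P(w')-EP(w')\|_F^2$. The law of $H$ is symmetric, so
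$$2E\psi(H)=E\|P(we^H)-P(we^{-H})\|_F^2\le4v .$$
Apply Eq. (11) to each entry of $P(w')$ and use Eq. (12). We obtain
$$E\sin^2(\hat w,w')\ge\frac v{2(1+es)}\ge\frac{\Phi_s(w)}{8(1+es)}\ge\frac{\Phi_s(w)}{30s},$$
which is part (a).

For part (b), take $F(H)=y^TH$, which has mean zero. By Cauchy–Schwarz and the Gaussian fourth moment,
$$\operatorname{var}(y^TH)\ge s\,y^TJ^\dagger y\,\big(1-\sqrt{6m^{-7}}\big)\ge(1-m^{-3})\,s\,y^TJ^\dagger y .$$
Substituting into Eq. (11) finishes the proof. □

### 5.1. Proof of Equation (11)

This is a Bayesian Cramér–Rao inequality in the tradition of van Trees. Aras et al. (2019) also derive such bounds from functional inequalities for the prior. The argument below uses the standard device of bounding a maximal correlation.

Let $f(X)=E[F(H)\mid X]$, and let $\bar f(h)$ be the mean of $f(X)$ under the weights $we^h$. The sample space is finite, so $\bar f$ is smooth. Its gradient is the covariance of $f(X)$ with the score.

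On the support of $H$, the covariance of the score is at most $e^\xi J$, because $\log\sigma'$ is 1-Lipschitz. By Cauchy–Schwarz,
$$\nabla\bar f(h)^TJ^\dagger\nabla\bar f(h)\le e^\xi\operatorname{var}(f(X)\mid H=h).$$
Put $a=se^\xi$. Proposition 5(vi) gives
$$\operatorname{var}\bar f(H)\le a\,E\operatorname{var}(f(X)\mid H)=a\big(\operatorname{var}f(X)-\operatorname{var}\bar f(H)\big).$$
Thus $\operatorname{var}\bar f\le\frac a{1+a}\operatorname{var}f$. On the other hand,
$$\operatorname{var}f=\operatorname{cov}(F,f)=\operatorname{cov}(F,\bar f)\le\sqrt{\operatorname{var}F\,\operatorname{var}\bar f}.$$
Together these give $\operatorname{var}f\le\frac a{1+a}\operatorname{var}F$. The least mean squared error of any estimator, randomized or not, is $\operatorname{var}F-\operatorname{var}f$. This is at least $\operatorname{var}F/(1+a)$. □

## 6. Proof of Corollary 4

**Part (a).** The lower bound is Theorem 2(a). For the upper bound, every $w'=we^H$ in the support of the prior satisfies Condition I with ratio bound $e\kappa$, or Condition II, respectively. Its Fisher information is at least $J/e$.

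Given $H$, let $V$ be $\sqrt{s_0}$ times the free field of $w'$. By Theorem 1, the triangle inequality for the sine, and Lemma 11(i), the risk at $w'$ is at most
$$5E\sin^2(we^{H+V},we^{H-V})\le20E\psi(H+V)\le20\psi(2H)+20E\psi(2V).$$
The last step uses the convexity of the sublevel sets of $\psi$. Proposition 5(v) gives $E\psi(2V)\le\Phi_{4es_0}(w)$. The conditioning event has probability at least $1/2$, so $E\psi(2H)\le2\Phi_4(w)$. The total is at most $60\Phi_{11s_0}(w)$.

**Part (b).** Let $\Pi$ be the orthogonal projection onto $w^\perp$. Checking on vectors in $w^\perp$ shows that
$$(\operatorname{diag}(w)^{-1}J\operatorname{diag}(w)^{-1})^\dagger=\Pi\operatorname{diag}(w)J^\dagger\operatorname{diag}(w)\Pi .$$
Define $q(h)=\min_a\sum_i\omega_i(h_i-a)^2=\frac12\sum_{i,j}\omega_i\omega_j(h_i-h_j)^2$. Taking traces gives
$$\mathcal T(w)=Eq(Z)=\frac12\sum_{i,j}\omega_i\omega_jR_{ij}. \tag{13}$$

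If $2sR_{ij}\le1$ for all $i,j$, then
$$\Phi_s(w)\le E\varphi(\sqrt sZ)=\sum_{i,j}\omega_i\omega_j(e^{2sR_{ij}}-1)\le8s\,\mathcal T(w).$$

For the lower bound, note that $\varphi\ge4q$. A nonnegative Gaussian quadratic form satisfies $Eq(Z)^2\le3(Eq(Z))^2$. By the Paley–Zygmund inequality, $q(Z)\ge\mathcal T/2$ with probability at least $1/12$. Hence
$$\Phi_1(w)\ge\frac1{12}\cdot\frac{2\mathcal T}{1+2\mathcal T}\ge\frac{\min(1,\mathcal T)}{18}.$$

**Part (c).** Project $\hat\Theta$ onto the convex set $\{y\perp\mathbf 1:\max y-\min y\le\log b\}$, which contains $\theta$. Let $h$ be the resulting error. Then $|h_i-h_j|\le2\log b$, and Theorem 3(a) gives $E\|h\|_2^2\le\frac32\operatorname{Tr}J^\dagger$.

Using $\cosh y-1\le\frac12y^2\cosh y$ and $\omega_i\le b^2/n$, we get
$$\psi(h)\le4b^4q(h)\le4b^6\|h\|_2^2/n .$$
Since $\omega_i\ge1/(b^2n)$, Eq. (13) gives $\operatorname{Tr}J^\dagger\le nb^2\mathcal T(w)$. Therefore $E\psi(h)\le6b^8\mathcal T(w)$, and Lemma 11(i) completes the proof. □

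Finally, we verify the path example of Section 1.2. There $R_{ij}=|i-j|/(k\sigma'(1))$. The $\omega_i$ decay geometrically away from both ends, with $\omega_1=\Theta(1)$ and $\omega_n=\Theta(e^{-2t})=\Theta(n^{-2})$. So Eq. (13) gives $\mathcal T(w)=\Theta(1/k)$.

For large $n$ and $k\le n/\log^2n$ we have $R_{1n}\ge t^2$. Thus $|Z_1-Z_n|\ge t$ with probability at least $0.3$. On that event $\varphi(Z)\ge2\omega_1\omega_n(\cosh2t-1)=\Omega(1)$, and hence $\Phi_1(w)=\Theta(1)$.
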